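\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tight bounds for highly smooth convex optimization\\ with biased noisy function measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex optimization under H\"older smoothness of order $\beta\ge2$, when each function measurement carries zero-mean noise and an estimation error that is controlled by a batch size. Gradient methods reach accuracy $\epsilon$ in dimension $d$ with $O(d^2\epsilon^{-p})$ measurements of batch size $O(d\epsilon^{-p})$, where $p=\min\{3,2\beta/(\beta-1)\}$. For $\beta>2$, the known lower bounds on both quantities are polynomially smaller. We prove matching lower bounds for all randomized algorithms, in dimension polynomial in $1/\epsilon$. For a fixed objective, the batch size is necessary up to a logarithmic factor. This determines the largest tolerable measurement bias. For the online problem with an adaptive environment, the number of measurements is necessary up to a constant factor, even if the measurements are unbiased and all the objectives have the same minimizer. Thus the rate of Bach and Perchet is minimax optimal in this setting, and a Lipschitz Hessian does not improve the $N^{-1/3}$ rate. The proofs use a convex function whose slope is hidden on a single hyperplane, together with an environment that keeps this hyperplane at the posterior mean of the minimizer.
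\end{abstract}

\begin{IEEEkeywords}
Zeroth-order optimization, biased measurements, higher-order smoothness, online convex optimization, minimax lower bounds.
\end{IEEEkeywords}

\section{Introduction}

We consider the minimization of a smooth convex function on $\R^d$ from inexact measurements of its values. Bhavsar and Prashanth \cite{BP} study a model in which a measurement computed from a batch of size $m$ has an estimation error of order $m^{-1/2}$, which need not be centered. They turn such measurements into gradient estimates with bias $O(\eta^2+1/(\eta\sqrt m))$ and variance $O(1/\eta^2)$, where $\eta$ is the perturbation radius. Stochastic gradient descent then reaches accuracy $\epsilon$ in $N=O(\epsilon^{-3})$ iterations, with batches of size $O(N)$. Under smoothness of order $\beta>3$, the kernel estimates of \cite{PT,BaPe} lower the exponent from $3$ to $2\beta/(\beta-1)$. These upper bounds survive when the objective changes in response to past measurements.

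The basic question is whether these rates are forced by the problem, or only by the use of gradient estimates. The lower bound of Hu et al.\ \cite{Hu}, invoked in \cite{BP}, does not decide this. It applies to algorithms that see a gradient oracle, and not to those that see the measurements. In a fixed dimension the latter do better, and attain the rate $N^{-1/2}$ up to logarithms \cite{BJLR}. In high dimension, the best lower bounds we know of are those of Loginov et al.\ \cite{Log}. They leave polynomial gaps in both the number of measurements and the tolerable bias. Table~\ref{tab:summary} compares these bounds with ours.

\begin{table}[h]
\centering
\caption{Cost of accuracy $\epsilon$, up to constants, for $\beta\ge3$, $p=2\beta/(\beta-1)$, unit smoothness constants and $d\ge\epsilon^{-6/(\beta-1)}\log(24N)$.}
\label{tab:summary}
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Resource}&\textbf{Objective}&\textbf{Lower bound in \cite{Log}}&\textbf{Our lower bound}&\textbf{Upper bound}\\ \hline
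Batch size&fixed&$d\epsilon^{-2}/\log N$&$d\epsilon^{-p}/\log N$ (Theorem~\ref{thm:fixed})&$d\epsilon^{-p}$\\ \hline
Oracle calls&adaptive&$d^2\epsilon^{-2-2/\beta}$&$d^2\epsilon^{-p}$ (Theorem~\ref{thm:calls})&$d^2\epsilon^{-p}$\\ \hline
Samples&adaptive&--&$d^3\epsilon^{-2p}/\log N$ (Theorem~\ref{thm:samples})&$d^3\epsilon^{-2p}$\\ \hline
\end{tabular}
\end{table}

Our first contribution concerns a fixed objective. We show that no algorithm with polynomially many calls can use batches smaller than those of the gradient method by more than a logarithmic factor. For $\beta\ge3$, the largest tolerable bias is therefore $\epsilon^{\beta/(\beta-1)}/\sqrt d$, up to the square root of a logarithm.

Our second contribution concerns the online problem, where the environment may choose each objective after seeing the earlier measurements. We determine the minimax number of calls up to a constant factor, for every $\beta\ge2$. We also show that the two costs multiply: this many calls must \emph{each} use a large batch.

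The proofs rest on two ideas. Consider a convex valley of unit length and width $h$, whose floor descends by $\epsilon$ in an unknown direction. In high dimension, a query that stays in the valley says little about this direction, so a hard function should show no slope outside the valley. Cancelling the slope along the whole valley is a change of size $\epsilon$ at scale $h$. Smoothness then requires $h^\beta\gtrsim\epsilon$, which corresponds to the exponent $2+2/\beta$. We cancel the slope on \emph{one cross-section} only, while preserving convexity. This is a change of size $\epsilon h$, and it requires only $h^{\beta-1}\gtrsim\epsilon$.

An algorithm that learns a little about the direction can leave that cross-section. The second idea is to move the cross-section to the posterior mean of the minimizer after each measurement. For this to work, the posterior must remain sub-Gaussian. The environment enforces this by conditioning on additional bits, and a potential function shows that these bits cost at most a constant factor.

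One case is not settled here: the number of calls for a \emph{fixed} objective with \emph{unbiased} measurements. Our lower bound on calls uses the adaptivity of the environment.

\textit{Related work.}
Kernel gradient estimates originate in \cite{PT}. The convex rate $(d^2/N)^{(\beta-1)/(2\beta)}$, and the online criterion that we use, are from \cite{BaPe}; see also \cite{APT,ACPT}. The $N^{-1/3}$ rate for smooth losses follows from spherical smoothing \cite{FKM,ST}. For strongly convex objectives, the kernel rate was recently shown to be optimal \cite{Log,Zh}.

For convex objectives with Hessian bounded by $L$, the lower bound on calls in \cite{Log} is
\[
\min\{d^{5/2}\epsilon^{-2},\ d^2\epsilon^{-2-2/\beta},\ d^2L\epsilon^{-3}\}.
\]
It matches the upper bound only when $L\lesssim\epsilon^{1-2/\beta}$. The same paper places the tolerable bias between $\epsilon^{p/2}/\sqrt d$ and $\epsilon\sqrt{\log(4N)/d}$. Bias thresholds without higher-order smoothness are studied in \cite{RL,PV}.

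Several ingredients of our proofs have precedents. Answering queries with a radial function that differs from the objective by less than the bias is the method of Risteski and Li \cite{RL}. Rajaraman and Han \cite{RH} use a hidden tube to limit the informative queries. Bakhtiari et al.\ \cite{BLS} prove a one-step information barrier for convex bandits. Conditioning a distribution until it becomes well behaved is the idea behind pinning lemmas \cite{Mon,RT,El}.

Section~\ref{sec:oracles} defines the model. Sections~\ref{sec:fixed} and~\ref{sec:online} state the results for fixed and adaptive objectives, and Section~\ref{sec:app} specializes them to the setting of \cite{BP}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a multilinear form. The closed ball of radius $r$ about the origin is $\B_r$, and $a_+=\max\{a,0\}$. Logarithms are natural. Constants $c,C$ are absolute, and $c_\beta,C_\beta$ depend only on $\beta$. All are positive and may change from line to line.

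\section{Biased measurement oracles}\label{sec:oracles}

Fix $\beta\ge2$ and $L\in(0,1]$, and let $q=\lceil\beta\rceil-1$. The class $\F_{\beta,L}$ consists of the convex functions $f:\R^d\to\R$ that satisfy the following assumptions.

\smallskip\noindent
\textbf{(A1)} The gradient of $f$ is $L$-Lipschitz, and $\|D^qf(x)-D^qf(x')\|\le\|x-x'\|^{\beta-q}$ for all $x,x'\in\R^d$.

\smallskip\noindent
\textbf{(A2)} The function $f$ has a global minimizer in $\B_1$, and $|f|\le1$ on $\B_2$.

\subsection{Oracle definitions}

In round $k=1,\dots,N$, the algorithm selects an iterate $x_k\in\R^d$, a query point $w_k\in\R^d$ and a batch size $m_k\in[1,\infty]$. These are arbitrary measurable functions of its random seed and the earlier responses. It receives
\begin{equation}\label{eq:oracle}
y_k=f_k(w_k)+e_k+\xi_k,\qquad |e_k|\le m_k^{-1/2}.
\end{equation}
The estimation error $e_k$ may depend on the current query and on the past. Given everything chosen before it, the noise $\xi_k$ has mean zero and variance at most one. The choice $m_k=\infty$ gives an unbiased measurement.

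\smallskip\noindent
\textbf{(O1) Fixed objective.} There is one $f\in\F_{\beta,L}$ with $f_k=f$ for all $k$.

\smallskip\noindent
\textbf{(O2) Adaptive objective.} The environment chooses $f_k\in\F_{\beta,L}$ as a function of the queries, batch sizes and responses of rounds $1,\dots,k-1$.

\subsection{Illustrative applications}

\begin{example}
A risk measure such as conditional value-at-risk is usually estimated from $m$ samples by a biased estimator, whose mean absolute error is $O(m^{-1/2})$ \cite{BP}. After scaling, this is an instance of \eqref{eq:oracle}. As in the oracle of \cite{BP}, we do not assume that the variance decreases with $m$. Our lower bounds are worst-case statements over this model, and a particular estimator may be more benign.
\end{example}

\begin{example}
When a running system is tuned by experiments, its state may react to earlier experiments, so that the objective drifts. This is covered by (O2).
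\end{example}

\subsection{Performance metrics}

\begin{definition}
Under (O1), the algorithm returns a point $x_{N+1}$ after the last call, and its error is $\E f(x_{N+1})-\min f$. Under (O2), its error is
\[
\sup_{x\in\B_1}\frac1N\sum_{k=1}^N\E\,[f_k(x_k)-f_k(x)].
\]
An algorithm is $\epsilon$-accurate if its error is at most $\epsilon$ for every admissible choice of objectives, estimation errors and noise.
\end{definition}

\begin{definition}
The iteration complexity of an algorithm is its number of calls $N$. Its sample complexity is the supremum of $\sum_{k=1}^Nm_k$ over its runs, that is, over all seeds and response sequences.
\end{definition}

All of our bounds are expressed through the two quantities
\begin{equation}\label{eq:eta}
\eta_\epsilon=\max\big\{(\epsilon/L)^{1/2},\ \epsilon^{1/(\beta-1)}\big\},\qquad \Lambda=\log(24N).
\end{equation}
For $L=1$ and $\epsilon\le1$, we have $(\epsilon\eta_\epsilon)^2=\epsilon^p$ with $p=\min\{3,2\beta/(\beta-1)\}$.

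\section{Stochastic Convex Optimization}\label{sec:fixed}

We first record what a gradient method achieves. The method uses a random radius $r$ and a kernel $K$, chosen in one of two ways.

\smallskip\noindent
(a) If $L\eta^2\le\eta^{\beta-1}$, let $r=1$ and $K=1$.

\smallskip\noindent
(b) Otherwise, let $r$ be uniform on $[0,1]$, and let $K$ be a polynomial with $\E[rK(r)]=1$ and $\E[r^jK(r)]=0$ for $2\le j\le q$. Such a polynomial exists because $r,\dots,r^q$ are linearly independent.

\medskip\noindent
\textbf{Algorithm 1 (kernel gradient method).} The inputs are $N$, a batch size $m$ and a radius $\eta\in(0,1]$. Set $x_1=0$ and $\gamma=\eta/(d\sqrt N)$. For $k=1,\dots,N$:
\begin{enumerate}
\item Draw a copy $r_k$ of $r$ and an independent uniform unit vector $u_k$.
\item Query $w_k=x_k+\eta r_ku_k$ with batch size $m$, and set $g_k=(d/\eta)K(r_k)y_ku_k$.
\item Let $x_{k+1}$ be the projection of $x_k-\gamma g_k$ onto $\B_1$.
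\end{enumerate}
Under (O1), return a uniformly chosen point among $x_1,\dots,x_N$.
\medskip

The next bound combines known arguments \cite{FKM,BaPe,RL,Log}. We prove it so that the upper and lower bounds refer to exactly the same model.

\begin{theorem}[\textbf{Upper bound under (O1) and (O2)}]\label{thm:upper}
The error of Algorithm 1 is at most
\[
C_\beta\left[\min\{L\eta^2,\eta^{\beta-1}\}+\frac1\eta\sqrt{\frac dm}+\frac d{\eta\sqrt N}\right].
\]
In particular, for $\epsilon\le L$ and $\eta=c_\beta\eta_\epsilon$, it is $\epsilon$-accurate whenever
\[
N\ge \frac{C_\beta\,d^2}{(\epsilon\eta_\epsilon)^2}\qquad\text{and}\qquad m\ge \frac{C_\beta\,d}{(\epsilon\eta_\epsilon)^2}.
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

Our first main result shows that this batch size is necessary.

\begin{theorem}[\textbf{Batch size under (O1)}]\label{thm:fixed}
Let $\epsilon\le c_\beta L$ and $d\ge\Lambda\eta_\epsilon^{-6}$. An algorithm that makes $N$ calls, all with
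\[
m_k\le \frac{c_\beta\,d}{\Lambda(\epsilon\eta_\epsilon)^2},
\]
is not $\epsilon$-accurate under (O1). This holds even if $\xi_k=0$ for all $k$.
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

\begin{remark}
Write $\delta=m^{-1/2}$ for the bound on the bias. Suppose that the hypotheses of Theorem~\ref{thm:fixed} on $\epsilon$ and $d$ hold, and that $N$ is as large as Theorem~\ref{thm:upper} requires. Then the largest $\delta$ that permits accuracy $\epsilon$ satisfies
\[
c_\beta\frac{\epsilon\eta_\epsilon}{\sqrt d}\le\delta_{\max}\le C_\beta\frac{\epsilon\eta_\epsilon}{\sqrt d}\sqrt{\Lambda}.
\]
For $L=1$, this improves the converse in \cite[Table 3]{Log} by the factor $\epsilon^{\min\{1/2,\,1/(\beta-1)\}}$ and removes the polynomial gap.
\end{remark}

\section{Online Convex Optimization}\label{sec:online}

Our second main result shows that the number of calls in Theorem~\ref{thm:upper} is necessary under (O2).

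\begin{theorem}[\textbf{Iteration complexity under (O2)}]\label{thm:calls}
Let $\epsilon\le c_\beta L$ and $d\ge\eta_\epsilon^{-6}$. Every algorithm that is $\epsilon$-accurate under (O2) has
\[
N\ge \frac{c_\beta\,d^2}{(\epsilon\eta_\epsilon)^2}
=c_\beta\,d^2\min\big\{L\epsilon^{-3},\ \epsilon^{-2\beta/(\beta-1)}\big\}.
\]
This holds even if $e_k=0$, the noise is i.i.d.\ standard Gaussian, and all the objectives are nonnegative and vanish at a common point.
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

\begin{corollary}[\textbf{Minimax rate}]\label{cor:rate}
Let $L=1$ and $s=\max\{\beta,3\}$. For $d^2\le N\le c_\beta d^{2+s/3}$, the minimax error under (O2) with unbiased measurements is
\[
\left(\frac{d^2}{N}\right)^{\frac{s-1}{2s}}
\]
up to factors that depend only on $\beta$.
\end{corollary}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

\begin{remark}
Some polynomial restriction on $N$ is unavoidable. The algorithm of \cite{BJLR} has error $\tilde O(d^{3/2}/\sqrt N)$ against adaptive bounded convex losses with sub-Gaussian noise. This is smaller than the rate above once $N$ exceeds $d^{2+s}$ by a polylogarithmic factor.
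\end{remark}

Theorems~\ref{thm:fixed} and~\ref{thm:calls} still allow an algorithm that combines a few large batches with many small ones. The next result excludes it.

\begin{theorem}[\textbf{Sample complexity under (O2)}]\label{thm:samples}
Let $\epsilon\le c_\beta L$ and $d\ge\Lambda\eta_\epsilon^{-6}$. Every algorithm with $N$ calls that is $\epsilon$-accurate under (O2) has a run in which at least $c_\beta d^2/(\epsilon\eta_\epsilon)^2$ calls have batch size at least $c_\beta d/(\Lambda(\epsilon\eta_\epsilon)^2)$. Hence its sample complexity is at least
\[
\frac{c_\beta\,d^3}{\Lambda(\epsilon\eta_\epsilon)^4}.
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

By Theorem~\ref{thm:upper}, a constant batch size attains this bound up to the factor $\Lambda$.

\section{Application: Objectives with a Lipschitz Hessian}\label{sec:app}

Take $\beta=3$ and $L=1$. This is the smoothness that gives the $O(\eta^2)$ gradient bias in the first oracle of \cite{BP}. For that oracle, Theorem 3 of \cite{BP} uses $N=O(\epsilon^{-3})$ iterations, batches of order $N$, and $O(N^2)$ samples.

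Here $\eta_\epsilon=\sqrt\epsilon$. For $d\ge\Lambda\epsilon^{-3}$, our theorems give the following optimal orders:
\[
\text{calls: }d^2\epsilon^{-3},\qquad\text{batch size: }d\epsilon^{-3},\qquad\text{samples: }d^3\epsilon^{-6}.
\]
The last two are tight up to the factor $\Lambda$. The batch size is necessary already under (O1), and all three are necessary under (O2). Under (O2), therefore, an algorithm with direct access to the measurements cannot improve on these three exponents. The same orders hold at $\beta=2$, so a Lipschitz Hessian gives no gain over a Lipschitz gradient. The gain from smoothness begins strictly above order three.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Let $\E_k$ denote expectation given the first $k-1$ rounds, which determine $x_k$ and $f_k$. Let $\kappa=\sup_{[0,1]}|K|\le C_\beta$. Let $u$ be uniform on the unit sphere and let $\zeta$ be uniform on $\B_1$, both independent of $r$. The divergence theorem gives $\E[f(x+au)u]=(a/d)\E\nabla f(x+a\zeta)$ for $a>0$. Therefore
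\[
\E_kg_k=G_k+b_k,\qquad G_k=\E_{r,\zeta}\big[rK(r)\nabla f_k(x_k+\eta r\zeta)\big],\qquad b_k=\frac d\eta\E_k[K(r_k)e_ku_k].
\]
Since $\E|\ip uw|\le d^{-1/2}$ for every unit vector $w$, we have $\|b_k\|\le(\kappa/\eta)\sqrt{d/m}$. Since $|f_k(w_k)+e_k|\le2$, we also have $\E_k\|g_k\|^2\le5\kappa^2d^2/\eta^2$.

Fix $x\in\B_1$. In case (a), $G_k$ is the gradient at $x_k$ of the convex function $\E f_k(\cdot+\eta\zeta)$, which lies between $f_k$ and $f_k+L\eta^2/2$. In case (b), expand $\nabla f_k$ about $x_k$ to order $q-1$. The kernel removes the terms of orders $1,\dots,q-1$, and (A1) bounds the remainder by $\eta^{\beta-1}$. Thus $\|G_k-\nabla f_k(x_k)\|\le\kappa\eta^{\beta-1}$. In both cases, convexity gives
\[
f_k(x_k)-f_k(x)\le\ip{G_k}{x_k-x}+2\kappa\min\{L\eta^2,\eta^{\beta-1}\}.
\]
Projection onto $\B_1$ does not increase the distance to $x$, so
\[
2\gamma\ip{g_k}{x_k-x}\le\|x_k-x\|^2-\|x_{k+1}-x\|^2+\gamma^2\|g_k\|^2.
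\]
Summing over $k$ and taking expectations, we find that the error is at most
\[
2\kappa\min\{L\eta^2,\eta^{\beta-1}\}+\frac{2\kappa}\eta\sqrt{\frac dm}+\frac1{2\gamma N}+\frac{5\gamma\kappa^2d^2}{2\eta^2}.
\]
The value of $\gamma$ gives the first claim. The second follows from $\min\{L\eta_\epsilon^2,\eta_\epsilon^{\beta-1}\}=\epsilon$. \hfill$\square$

\subsection{The hard functions}

\begin{lemma}\label{lem:hard}
Let $h\in(0,1]$. There is a function $\bar F:\R^d\to\R$, and for each $v\in\R^d$ with $1/2\le\|v\|\le3/2$ a function $F_v\in C^\infty(\R^d)$, with the following properties. Here $\alpha=\ip vz/\|z\|$, and $\alpha=0$ if $z=0$.
\begin{enumerate}
\item[(i)] $F_v$ is convex and nonnegative, and $F_v(v)=0$.
\item[(ii)] $F_v\le C$ on $\B_7$. For each $j\ge2$, $\|D^jF_v\|\le C_jh^{-(j-3)_+}$ on $\R^d$, where $C_j$ depends only on $j$.
\item[(iii)] $|F_v(z)-\bar F(z)|\le4h^3|\alpha|+C\alpha^2$ for all $z$.
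\item[(iv)] $F_v(z)\ge h^2/4$ whenever $|\alpha|\le1/24$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $v^\perp$, and set
\[
t=\ip vz,\qquad\tau=\frac t{\|v\|^2},\qquad\rho^2=\|Pz\|^2=\|z\|^2-t\tau,\qquad\nu=\sqrt{\|z\|^2+h^2}.
\]
Then $\|\nabla\tau\|\le2$, $|\tau|\le2\nu$, $|\tau|\le4|t|$ and $\nu\ge h$. On $\B_3$, define
\[
a_0=3600+\|z\|^2+40\nu,\qquad a=a_0+\frac{2h^2\tau}{\nu^2},
\]
\begin{equation}\label{eq:Phi}
\Phi_v=h^2(1-\tau)^2+\rho^2a,\qquad\bar\Phi=h^2+\|z\|^2a_0.
\end{equation}
The last term of $a$ nearly cancels the slope of $h^2(1-\tau)^2$ on the hyperplane $\tau=0$ when $\rho\gg h$. The term $40\nu$ restores convexity.

\emph{Step 1: convexity on $\B_3$.}
Direct differentiation gives
\[
\nabla^2\nu=\frac I\nu-\frac{zz^\top}{\nu^3}\succeq\frac{h^2}{\nu^3}I,\qquad
\|\nabla\nu^{-2}\|\le\frac2{\nu^3},\qquad
\|\nabla^2\nu^{-2}\|=\Big\|\frac{8zz^\top}{\nu^6}-\frac{2I}{\nu^4}\Big\|\le\frac6{\nu^4}.
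\]
Hence $\|\nabla(\tau\nu^{-2})\|\le6\nu^{-2}$ and $\|\nabla^2(\tau\nu^{-2})\|\le8\nu^{-3}+12\nu^{-3}=20\nu^{-3}$. It follows that $40\nu+2h^2\tau\nu^{-2}$ is convex. On $\B_3$ we therefore have
\[
\nabla^2a\succeq2I,\qquad\|\nabla a\|\le6+40+12\le60,\qquad3600\le a\le3740.
\]
For any vector $u$,
\begin{align*}
u^\top\nabla^2(\rho^2a)\,u
&=2a\|Pu\|^2+4\ip{Pz}{Pu}\ip{\nabla a}u+\rho^2\,u^\top\nabla^2a\,u\\
&\ge7200\|Pu\|^2-240\rho\|Pu\|\|u\|+2\rho^2\|u\|^2
=2\big(60\|Pu\|-\rho\|u\|\big)^2.
\end{align*}
So $\Phi_v$ is convex on $\B_3$. Moreover, $\Phi_v(v)=0$, and both $\Phi_v$ and $\bar\Phi$ take values in $[0,4\cdot10^4]$ on $\B_3$.

\emph{Step 2: extension to $\R^d$.}
Let $\psi$ be the convolution of $|\cdot|$ with a fixed smooth even probability density supported in $[-1,1]$. Put $M(b,b')=(b+b'+\psi(b-b'))/2$. The function $M$ is smooth and convex, its partial derivatives lie in $[0,1]$, and its derivatives of each higher order are bounded. Also $M(b,b')\ge\max\{b,b'\}$, with equality when $|b-b'|\ge1$.

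Let $W(z)=10^5(\|z\|^2-4)$, and define
\[
F_v=M(\Phi_v,W)\quad\text{for }\|z\|<3,\qquad F_v=W\quad\text{for }\|z\|>5/2.
\]
The two definitions agree on the overlap, where $W\ge\Phi_v+1$. Define $\bar F$ from $\bar\Phi$ in the same way. The function $F_v$ is smooth and nonnegative, and its Hessian is positive semidefinite everywhere. On $\B_{3/2}$ we have $W\le-1$, so $F_v=\Phi_v$ there. This proves (i).

\emph{Step 3: derivatives.}
For all $j\ge0$,
\[
\|D^j\rho^2\|\le2\nu^{2-j},\qquad\|D^j\nu^2\|\le2\nu^{2-j},\qquad\|D^j\tau\|\le2\nu^{1-j}.
\]
The chain rule gives $\|D^j\nu\|\le C_j\nu^{1-j}$ and $\|D^j\nu^{-2}\|\le C_j\nu^{-2-j}$. The product rule and $h\le\nu$ then give
\[
\|D^j(\rho^2\nu)\|+\|D^j(h^2\rho^2\tau\nu^{-2})\|\le C_j\nu^{3-j}.
\]
The constants do not depend on $d$, because the number of terms in these rules depends only on $j$.

The remaining part of $\Phi_v$ is $h^2(1-\tau)^2+\rho^2(3600+\|z\|^2)$, whose derivatives on $\B_3$ are bounded by an absolute constant. Since $h\le\nu\le\sqrt{10}$, we get $\|D^j\Phi_v\|\le C_jh^{-(j-3)_+}$ on $\B_3$.

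Each term of $D^jM(\Phi_v,W)$ is a bounded factor times a product of derivatives of $\Phi_v$ and $W$, of orders $j_i$ with $\sum_ij_i=j$. Since $\sum_i(j_i-3)_+\le(j-3)_+$, the same bound holds for $F_v$ on $\B_3$. Outside $\B_3$, $F_v$ is the quadratic $W$. This proves (ii).

\emph{Step 4: comparison with $\bar F$.}
Using $1-\rho^2/\nu^2=(h^2+t\tau)/\nu^2$ in \eqref{eq:Phi}, we obtain
\[
\Phi_v-\bar\Phi=-\frac{2h^4\tau}{\nu^2}-\frac{2h^2\tau}{\nu^2}\,t\tau+h^2\tau^2-a_0t\tau.
\]
Since $\nu^2\ge2h\|z\|$ and $|\tau|\le4|\alpha|\|z\|$, the first term is at most $4h^3|\alpha|$ in absolute value. Since $2h^2|\tau|/\nu^2\le4$, each of the other terms is at most $Ct^2\le9C\alpha^2$ in absolute value on $\B_3$. The function $M$ is $1$-Lipschitz in its first argument, and $F_v=\bar F$ outside $\B_3$. This proves (iii).

Finally, suppose that $|\alpha|\le1/24$. If $\|z\|<3$, then $|\tau|\le1/2$, and so $F_v\ge\Phi_v\ge h^2/4$. Otherwise $F_v=W\ge1$. This proves (iv).
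\end{proof}

\subsection{Keeping the posterior sub-Gaussian}

Let $\Theta=\{-d^{-1/2},d^{-1/2}\}^d$, and let $\pi_1$ be the uniform distribution on $\Theta$. For a distribution $\pi$ on $\Theta$, write $\mu(\pi)$ for its mean, and $\pi|S$ for $\pi$ conditioned on a set $S$. Define
\[
\Psi(\pi)=\KL(\pi\|\pi_1)-\frac d4\|\mu(\pi)\|^2.
\]
We have $\log\E_{\pi_1}e^{\ip y\theta}\le\|y\|^2/(2d)$ for every $y\in\R^d$. The variational formula for relative entropy, applied with $y=d\mu(\pi)$, gives
\begin{equation}\label{eq:KL}
\KL(\pi\|\pi_1)\ge\frac d2\|\mu(\pi)\|^2,\qquad\text{and hence}\qquad\Psi(\pi)\ge\frac d4\|\mu(\pi)\|^2.
\end{equation}

Suppose that $\theta\sim\pi$, that $Y$ is an observation, and that $\pi^Y$ is the posterior of $\theta$. Then $\E\,\KL(\pi^Y\|\pi_1)=\KL(\pi\|\pi_1)+I(\theta;Y)$, where $I$ is the mutual information. Also $\E\mu(\pi^Y)=\mu(\pi)$. Consequently,
\begin{equation}\label{eq:update}
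\E\Psi(\pi^Y)-\Psi(\pi)=I(\theta;Y)-\frac d4\,\E\|\mu(\pi^Y)-\mu(\pi)\|^2.
\end{equation}

Let $\mathcal H$ be the binary entropy function. We call $\pi$ \emph{regular} if, for every $S\subseteq\Theta$ with $\pi(S)>0$,
\begin{equation}\label{eq:regular}
\pi(S)\,\|\mu(\pi|S)-\mu(\pi)\|^2\le\frac4d\,\mathcal H(\pi(S)).
\end{equation}
The distribution $\pi_1$ is regular. Indeed, \eqref{eq:KL} gives $\|\mu(\pi_1|S)\|^2\le(2/d)\log(1/\pi_1(S))$.

For $\theta$ in the support of $\pi$, define $\mathrm{Reg}(\pi,\theta)$ by the following procedure. While the current distribution is not regular, take the first set $S$, in a fixed ordering, that violates \eqref{eq:regular}. Condition on whichever of $S$ and its complement contains $\theta$. A violating set has probability strictly between $0$ and $1$, so each step shrinks the support. The procedure therefore reaches a regular distribution within $2^d$ steps.

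\begin{lemma}\label{lem:reg}
(i) If $\theta\sim\pi$, then $\mathrm{Reg}(\pi,\theta)$ is the posterior of $\theta$ given the bits used by the procedure, and $\E\Psi(\mathrm{Reg}(\pi,\theta))\le\Psi(\pi)$.

(ii) Let $\pi$ be regular, $\theta\sim\pi$, $\|u\|\le1$ and $\alpha=\ip u{\theta-\mu(\pi)}$. Then, for all $r>0$,
\[
\Prob(|\alpha|\ge r)\le6e^{-dr^2/4},\qquad\E\alpha^2\le\frac{24}d,\qquad\E\alpha^4\le\frac{192}{d^2}.
\]
\end{lemma}

\begin{proof}
(i) Each step is a Bayes update with the observation $Y=\mathbf 1\{\theta\in S\}$, where $S$ is determined by the earlier bits. If $\pi$ is the current distribution, then $I(\theta;Y)=\mathcal H(\pi(S))$. As $S$ violates \eqref{eq:regular}, the right side of \eqref{eq:update} is negative. Summing over the boundedly many steps gives the claim.

(ii) Let $S=\{\alpha\ge r\}$, and suppose that $b=\pi(S)>0$. Then $\|\mu(\pi|S)-\mu(\pi)\|\ge r$. Since $\mathcal H(b)\le b\log(e/b)$, \eqref{eq:regular} gives $r^2\le(4/d)\log(e/b)$. Equivalently, $b\le e\cdot e^{-dr^2/4}$. The same argument applies to $-\alpha$, and $2e<6$. Integrating the tail bound gives the two moment bounds.
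\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed}--\ref{thm:samples} and Corollary~\ref{cor:rate}}\label{pf:main}

We construct one environment and prove a bound for it with free parameters. The theorems then follow by choosing the parameters.

Fix $h\in(0,1]$, $\lambda>0$ and a threshold $m_*\ge0$. A call is \emph{fine} if $m_k>m_*$, and \emph{coarse} otherwise. For $\theta\in\Theta$ and $\|\mu\|\le1/2$, set
\begin{equation}\label{eq:f}
f^{\theta,\mu}(x)=\lambda F_{\theta-\mu}(3x-\mu),\qquad\bar f^\mu(x)=\lambda\bar F(3x-\mu).
\end{equation}
Lemma~\ref{lem:hard} applies because $1/2\le\|\theta-\mu\|\le3/2$. For every $\mu$, the function $f^{\theta,\mu}$ is nonnegative and vanishes at $\theta/3$.

The environment with parameter $\theta$ uses i.i.d.\ standard Gaussian noise. It maintains distributions $\pi_k$ on $\Theta$, starting from $\pi_1$. Let $\mu_k=\mu(\pi_k)$, and let $\sigma$ be the first $k$ with $\|\mu_k\|>1/2$, or $\infty$ if there is none. Since $\mu_1=0$, we have $\sigma\ge2$. In round $k<\sigma$ the objective is $f_k=f^{\theta,\mu_k}$, and the environment acts as follows.
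\begin{itemize}
\item For a fine call, it sets $e_k=0$ and
\[
\pi_k'(\vartheta)\propto\pi_k(\vartheta)\exp\!\big(-\tfrac12(y_k-f^{\vartheta,\mu_k}(w_k))^2\big),\qquad\vartheta\in\Theta.
\]
\item For a coarse call, it takes $e_k$ to be $\bar f^{\mu_k}(w_k)-f_k(w_k)$, clipped to $[-m_k^{-1/2},m_k^{-1/2}]$, and it sets $\pi_k'=\pi_k$.
\item In both cases, it sets $\pi_{k+1}=\mathrm{Reg}(\pi_k',\theta)$.
\end{itemize}
From round $\sigma$ on, it uses $f_k=f_{\sigma-1}$ and $e_k=0$.

The point $\theta$ always stays in the support, so the recursion is well defined. Every $\pi_k$ is regular. For fixed $\theta$, the objective $f_k$ is a function of the first $k-1$ rounds, as (O2) requires. The same rule defines $f_{N+1}$.

\begin{proposition}\label{prop:main}
There is an absolute constant $c_0>0$ with the following property. Let $d\ge\max\{9000,h^{-6}\}$, and suppose that either $m_*=0$, or
\begin{equation}\label{eq:mstar}
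d\ge\Lambda h^{-6}\qquad\text{and}\qquad m_*=\frac{c_0d}{\lambda^2h^6\Lambda}.
\end{equation}
Consider an algorithm with $N$ calls that, on every run, makes at most
\[
n_0=\frac{c_0d^2}{\lambda^2h^6}
\]
fine calls. If $\theta$ is uniform on $\Theta$, then $\E f_k(x_k)\ge\lambda h^2/8$ for every $k\le N+1$.
\end{proposition}

\begin{proof}
We first study an \emph{ideal} experiment, in which the clipping is omitted. A coarse call before time $\sigma$ then returns $\bar f^{\mu_k}(w_k)+\xi_k$.

Let $\mathcal G_k$ be generated by the seed of the algorithm, the first $k-1$ responses, and the bits used by $\mathrm{Reg}$ in the first $k-1$ rounds. The variables $x_k,w_k,m_k$ and $\pi_{k\wedge\sigma}$ are $\mathcal G_k$-measurable, and $\sigma$ is a stopping time.

On $\{k\le\sigma\}$, the conditional law of $\theta$ given $\mathcal G_k$ is $\pi_k$. This follows by induction. The seed is independent of $\theta$. A coarse response is independent of $\theta$ given $\mathcal G_k$, and the update after a fine response is Bayes' rule. Lemma~\ref{lem:reg}(i) covers the regularization step.

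\emph{Step 1: the posterior mean stays small.}
Let $k<\sigma$. Put $z=3w_k-\mu_k$, and let $\alpha_k$ be the quantity $\alpha$ of Lemma~\ref{lem:hard} for this $z$ and $v=\theta-\mu_k$. The vector $z$ is $\mathcal G_k$-measurable, so Lemma~\ref{lem:reg}(ii) applies to $\alpha_k$ conditionally on $\mathcal G_k$. By Lemma~\ref{lem:hard}(iii),
\begin{equation}\label{eq:diff}
\Delta_k:=|f_k(w_k)-\bar f^{\mu_k}(w_k)|\le\lambda\big(4h^3|\alpha_k|+C\alpha_k^2\big).
\end{equation}

Suppose that call $k$ is fine. Mutual information is at most the average relative entropy to any fixed reference law. We take $\mathcal N(\bar f^{\mu_k}(w_k),1)$ as the reference. Conditionally on $\mathcal G_k$, this gives
\[
I(\theta;y_k)\le\frac12\E[\Delta_k^2\mid\mathcal G_k]\le C\lambda^2\Big(\frac{h^6}d+\frac1{d^2}\Big)\le\frac{C'\lambda^2h^6}d,
\]
where the last step uses $d\ge h^{-6}$.

By \eqref{eq:update} and Lemma~\ref{lem:reg}(i), a fine round raises $\Psi$ by at most $C'\lambda^2h^6/d$ in conditional expectation. A coarse round does not raise it. Since $\Psi(\pi_1)=0$,
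\[
\E\Psi(\pi_{(N+1)\wedge\sigma})\le n_0\,\frac{C'\lambda^2h^6}d=C'c_0d.
\]
By \eqref{eq:KL}, $\Psi$ is nonnegative and $\Psi(\pi_\sigma)\ge d/16$. Thus, for $c_0$ small enough,
\begin{equation}\label{eq:stop}
\Prob(\sigma\le N+1)\le16C'c_0\le\frac18.
\end{equation}

\emph{Step 2: clipping is rarely needed.}
Let $E$ be the event that $\Delta_k>m_k^{-1/2}$ for some coarse call $k<\sigma$. If $m_*=0$, there are no coarse calls and $E$ is empty.

Otherwise, Lemma~\ref{lem:reg}(ii) and a union bound show that, except with probability $6Ne^{-\Lambda}=1/4$, every call $k<\sigma$ has $|\alpha_k|\le2\sqrt{\Lambda/d}$. In that case \eqref{eq:diff} and \eqref{eq:mstar} give
\[
\Delta_k\le C\lambda h^3\sqrt{\Lambda/d}\le m_*^{-1/2}
\]
for $c_0$ small enough. Coarse calls have $m_k\le m_*$, so $\Prob(E)\le1/4$.

\emph{Step 3: the iterates have a large error.}
Fix $k\le N+1$. Apply Lemma~\ref{lem:hard}(iv) and Lemma~\ref{lem:reg}(ii) with $z=3x_k-\mu_k$. Since $d\ge9000$,
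\[
\Prob\big(k<\sigma,\ f_k(x_k)<\lambda h^2/4\big)\le6e^{-d/2304}\le\frac18.
\]
Combine this with \eqref{eq:stop} and Step 2. With probability at least $1/2$, the event $E$ does not occur and $f_k(x_k)\ge\lambda h^2/4$.

Now run the actual and ideal experiments with the same $\theta$, seed and noise. By induction over the rounds, they coincide outside $E$. Hence $f_k(x_k)\ge\lambda h^2/4$ with probability at least $1/2$ in the actual experiment as well. The claim follows because $f_k\ge0$.
\end{proof}

\emph{Choice of parameters.}
For a sufficiently large constant $A=A(\beta)\ge1$, set
\[
h=A\eta_\epsilon,\qquad\lambda=\frac{16\epsilon}{h^2}.
\]
If $\epsilon\le c_\beta L$ with $c_\beta$ small enough, then $h\le1$ and $\eta_\epsilon^{-6}\ge9000$. Since $h\ge\eta_\epsilon$, the conditions on $d$ in the theorems imply those of Proposition~\ref{prop:main}. Moreover,
\begin{equation}\label{eq:scales}
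\frac{\lambda h^2}8=2\epsilon,\qquad\lambda^2h^6=256A^2(\epsilon\eta_\epsilon)^2.
\end{equation}

We check that $f^{\theta,\mu}\in\F_{\beta,L}$. By \eqref{eq:eta}, $\lambda\le16L/A^2$. For large $A$, Lemma~\ref{lem:hard}(ii) therefore gives $\|\nabla^2f^{\theta,\mu}\|\le L$ everywhere and $|f^{\theta,\mu}|\le1$ on $\B_2$. The minimizer $\theta/3$ lies in $\B_1$. This settles the case $\beta=2$.

If $2<\beta\le3$, then $q=2$, and Lemma~\ref{lem:hard}(ii) gives
\[
\|D^2F_v(z)-D^2F_v(z')\|\le C\min\{1,\|z-z'\|\}\le C\|z-z'\|^{\beta-2}.
\]
The H\"older constant of $f^{\theta,\mu}$ is thus at most $C\lambda\le1$.

If $\beta>3$, then $q\ge3$, and the same lemma gives
\[
\|D^qF_v(z)-D^qF_v(z')\|\le C_\beta h^{3-q}\min\Big\{1,\frac{\|z-z'\|}h\Big\}\le C_\beta h^{3-\beta}\|z-z'\|^{\beta-q}.
\]
The H\"older constant of $f^{\theta,\mu}$ is thus at most
\[
C_\beta\lambda h^{3-\beta}=16C_\beta\,\epsilon h^{1-\beta}\le16C_\beta A^{1-\beta}\le1.
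\]

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $m_*$ as in \eqref{eq:mstar}. By \eqref{eq:scales}, every call of the algorithm is coarse if $c_\beta$ is small enough. Since $\pi_1$ is regular, $\pi_k=\pi_1$ for all $k$. The objective is then the fixed function $f^{\theta,0}$, whose minimum is zero.

Proposition~\ref{prop:main} with $k=N+1$ shows that the error is at least $2\epsilon$ on average over $\theta$, and hence for some $\theta$. The Gaussian noise was used only for fine calls, so it may be set to zero here.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
Take $m_*=0$, so that every call is fine and $e_k=0$. Suppose that $N\le n_0$. Since $f_k(\theta/3)=0$, Proposition~\ref{prop:main} gives
\[
\frac1N\sum_{k=1}^N\E\,[f_k(x_k)-f_k(\theta/3)]\ge2\epsilon
\]
on average over $\theta$, and hence for some fixed $\theta$. So an $\epsilon$-accurate algorithm has $N>n_0$, and \eqref{eq:scales} gives the claim.
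\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Take $m_*$ as in \eqref{eq:mstar}. If every run has at most $n_0$ fine calls, the preceding argument gives an error of at least $2\epsilon$ for some $\theta$. So an $\epsilon$-accurate algorithm has a run with more than $n_0$ calls of batch size larger than $m_*$. On that run, $\sum_km_k\ge n_0m_*$. Now apply \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For the upper bound, apply Theorem~\ref{thm:upper} with $m=\infty$ and $\eta=(d^2/N)^{1/(2s)}$.

For the lower bound, take $\epsilon=b\,(d^2/N)^{(s-1)/(2s)}$, where $b\in(0,1)$ depends only on $\beta$. Then $\eta_\epsilon=\epsilon^{1/(s-1)}$, and
\[
\frac{d^2}{(\epsilon\eta_\epsilon)^2}=b^{-2s/(s-1)}N,\qquad\eta_\epsilon^{-6}=b^{-6/(s-1)}\Big(\frac N{d^2}\Big)^{3/s}.
\]
Fix $b$ so small that $\epsilon$ is admissible in Theorem~\ref{thm:calls} and $N$ is below the bound stated there. The assumption $N\le c_\beta d^{2+s/3}$ then gives $\eta_\epsilon^{-6}\le d$. So no algorithm with $N$ calls is $\epsilon$-accurate.
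\end{proof}

\section{Conclusions}\label{sec:concl}

We proved lower bounds for highly smooth convex optimization that hold for every algorithm with access to function measurements. In high dimension, the batch size of the kernel gradient method is optimal for a fixed objective, up to a logarithmic factor. Against an adaptive environment, its iteration complexity is optimal up to a constant factor, and its sample complexity is optimal up to a logarithmic factor.

Two questions are not answered here. The first is the iteration complexity for a fixed objective with unbiased measurements, where the cross-section cannot follow the posterior mean. The second is the online rate for $N$ between $d^{2+s/3}$ and $d^{2+s}$.

\end{document}
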